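# How the Feasible Sets of Affine Feedback Policies Grow with the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear system with polytopic disturbances, mixed polytopic constraints and an invariant terminal set. The set of states for which an admissible affine feedback policy exists is non-decreasing in the horizon. We ask which sequences of sets arise in this way.

With unrestricted feedback, the sequence stops growing as soon as a term is repeated, and the same has been asserted for affine feedback. This assertion is false. If the terminal controller takes the terminal set into its interior in $\ell$ steps, then $\ell$ consecutive repetitions do end the growth, but $\ell-1$ need not.

If the terminal set may be the minimal robust positively invariant set, much more can happen. Every bounded, computable, non-decreasing chain of rational polytopes with the origin in their interiors is then the sequence of feasible sets of some problem, up to scaling, a fixed Cartesian factor and repetition of terms. Dynamic programming for the same problem terminates after two steps. Consequently, already with 26 states, no computable number of repetitions certifies convergence, and no algorithm approximates the limit within any fixed factor.

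## 1 Introduction

Optimizing over affine feedback policies is a standard way of making constrained robust control tractable. When the inputs are affine functions of past disturbances [1, 10], the admissible policies form a convex set. Goulart, Kerrigan and Maciejowski [6] showed that this class is equivalent to affine state feedback with memory. They also showed that, for an invariant terminal set, the sets $X_N$ of states that are feasible with horizon $N$ satisfy
$$X_1\subseteq X_2\subseteq X_3\subseteq\cdots. \tag{1}$$
Since $X_N$ is the domain of the resulting predictive controller, a designer would like to know when a longer horizon has nothing more to offer.

For unrestricted feedback there is a simple test. The feasible sets are the iterates of one set-valued map [2], so the first repetition is final. Remark 5 of the report [6] states, without proof, that the same holds for (1). However, an affine policy must be affine in all the disturbances jointly, so $X_{N+1}$ is not obtained from $X_N$ by that recursion. This raises the question studied here: *what can the sequence (1) look like?*

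Earlier work addresses related questions. Affine policies are optimal for a class of scalar problems [3], but can be conservative even with a single disturbance stage [4]. For unrestricted feedback, Liu and Ozay [9] prove geometric convergence of the feasible sets under an interiority condition. On the negative side, point-to-point reachability for linear systems is undecidable with certain non-convex input sets, and is as hard as the Positivity Problem with polytopic ones [5]. Stability of linear predictive control [11] and the existence of polyhedral invariants for linear programs with guards [14] are also undecidable. None of these results concerns a sequence of feasible sets that stalls and then resumes growing. That behavior is impossible both for unrestricted feedback and in the absence of disturbances.

Section 2 fixes the setting. Section 3 shows that the test of [6] can fail and gives a sharp replacement for terminal sets with a margin. Sections 4 and 5 develop two constructions, which Section 6 combines to prove the main result. It says that, without a margin, every bounded computable chain of rational polytopes around the origin occurs as (1), up to scaling, a fixed factor and repetitions. Section 7 lists some remaining questions.

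**Notation and definitions:** $\|\cdot\|$ is the 1-norm and $\mathbb B$ is its unit ball in the appropriate dimension. Point-to-set distance $\operatorname{dist}$ and Hausdorff distance $d_H$ refer to this norm. The unit vectors are $\mathbf e_1,\mathbf e_2,\dots$. Sums of sets are Minkowski sums, and polytopes are bounded. A *plateau* is a run of equalities in (1).

## 2 Standing Assumptions

A *problem* consists of a system and constraints
$$x^+=Ax+Bu+w,\qquad w\in W,\qquad (x,u)\in\mathcal Z,$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, together with a terminal set $X_f$ and a gain $K$. All problems satisfy the following assumption, which is that of [6] with $W$ polytopic.

**Assumption 1 (Problem data).** *The sets $W$, $\mathcal Z$ and $X_f$ are polytopes. The origin lies in $W$ and in the interiors of $\mathcal Z$ and $X_f$. The matrix $A+BK$ is strictly stable, $(x,Kx)\in\mathcal Z$ for all $x\in X_f$, and $(A+BK)X_f+W\subseteq X_f$.*

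An *affine policy* with horizon $N$ gives each input $u_t$, $0\le t<N$, as an affine function of $w_0,\dots,w_{t-1}$. It is *admissible* at $x_0$ if, for all disturbance sequences, $(x_t,u_t)\in\mathcal Z$ for $t<N$ and $x_N\in X_f$. Let $X_N$ be the set of states with an admissible affine policy, and let $X_\infty:=\bigcup_N X_N$.

By [6, Thm. 1], affine state feedback with memory gives the same sets. By [6, Prop. 3], they satisfy (1). It suffices to impose the constraints at the vertices of $W^N$, so $X_N$ is a polytope. If the data are rational, then $X_N$ is rational and can be computed by projection.

The corresponding sets for unrestricted feedback are
$$S_0:=X_f,\qquad S_{N+1}:=\{x\mid \exists u:\ (x,u)\in\mathcal Z,\ Ax+Bu+W\subseteq S_N\}.$$
These are also nested, and $S_1=X_1$.

## 3 Plateaus for Terminal Sets with a Margin

Let $F_0:=X_f$ and $F_{j+1}:=(A+BK)F_j+W$. These compact sets decrease to the minimal robust positively invariant set $F_\infty$ [8]. Define the *settling index*
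$$\ell:=\inf\{j\ge1\mid F_j\subseteq\operatorname{int}X_f\}.$$
By compactness, $\ell$ is finite if and only if $F_\infty\subseteq\operatorname{int}X_f$. In that case we say that the terminal set has a *margin*.

### 3.1 A Stopping Rule

The following proof adapts the convex interpolation argument used for unrestricted feedback in [9].

**Theorem 1 (Stopping rule).** *If $\ell$ is finite, then there is a $\lambda\in(0,1)$ such that, for all $N\ge1$,*
$$d_H(X_N,X_\infty)\le\lambda^{-1}d_H(X_N,X_{N+\ell}),\qquad d_H(X_{N+\ell},X_\infty)\le(1-\lambda)\,d_H(X_N,X_\infty).$$
*In particular, $X_N=X_{N+\ell}$ implies $X_N=X_\infty$. For rational data, such a $\lambda$ can be computed.*

*Proof.* The set $G:=[A\ \ B]\mathcal Z+W$ is a polytope and $F_\ell\subseteq\operatorname{int}X_f$. Hence we can choose $\lambda\in(0,1)$ with $(1-\lambda)F_\ell+\lambda G\subseteq X_f$. For rational data this inclusion is decidable.

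Let $x\in X_N$ and $x'\in X_\infty$. Extend an admissible policy for $x$ by $\ell$ steps of $u=Kx$, so that its state at time $N+\ell$ lies in $F_\ell$. By (1), $x'$ has an admissible policy with horizon at least $N+\ell$. Truncate it at time $N+\ell$, when its state lies in $G$.

Regard both policies as functions of the disturbances, and combine them with weights $1-\lambda$ and $\lambda$. The result is admissible at $(1-\lambda)x+\lambda x'$, so
$$(1-\lambda)X_N+\lambda X_\infty\subseteq X_{N+\ell}.$$
The support functions therefore satisfy $\lambda(h_\infty-h_N)\le h_{N+\ell}-h_N$, which gives both estimates. □

### 3.2 Sharpness

When $\ell=1$, Theorem 1 confirms the test in [6, Rem. 5]. For every other finite value of $\ell$, that test can fail.

**Proposition 1 (Longest plateau).** *For every integer $\ell\ge2$ there is a problem with settling index $\ell$ such that $X_1=\dots=X_\ell\ne X_{\ell+1}$.*

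*Proof.* Take the state $(d,e,y^0,\dots,y^\ell)$ and inputs $p^i,q^i$ for $1\le i<\ell$, where superscripts label components. The dynamics are
$$(d,e)^+=w\in\mathbb B\subset\mathbb R^2,\qquad (y^0)^+=0,\qquad (y^1)^+=y^0,\qquad (y^{i+1})^+=3y^i-p^i-q^i.$$
The constraints are
$$|d|+|e|\le\tfrac32,\qquad -1\le y^i\le\tfrac76,\qquad -1\le p^i\le2-|d|,\qquad -1\le q^i\le2-|e|.$$
Let $K$ be given by $p^i=q^i=y^i$, and let $X_f$ be defined by
$$|d|+|e|\le\tfrac32,\qquad |y^0|\le\tfrac12,\qquad -1\le y^i\le\min\{1,\,2-|d|,\,2-|e|\}\quad(1\le i\le\ell).$$

Under $K$, the components $y^i$ shift by one place at each step, so Assumption 1 holds. For $j<\ell$, the set $F_j$ contains a point with $y^{j+1}=1$. On $F_\ell$ we have $|d|+|e|\le1$ and $|y^i|\le\frac12$ for all $i$. The settling index is therefore $\ell$.

At any state satisfying the state constraints, $p^i+q^i$ can take every value in $[-2,\frac52]$. This suffices to place $(y^{i+1})^+$ in $[-1,1]$. Hence $X_1$ contains every such state with $y^0\le1$.

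Now consider an admissible affine policy at a time $t\ge1$. The constraints give $p^i\le1$ when $w_{t-1}=\pm\mathbf e_1$. By averaging, $p^i\le1$ also when $w_{t-1}=0$. The same argument with $\pm\mathbf e_2$ applies to $q^i$. Thus, if initially $y^0>1$, the undisturbed trajectory has $y^t>1$ at each time $1\le t\le\ell$ within the horizon. It follows that $X_1=\dots=X_\ell$.

Finally, start from $y^0=1+3^{1-\ell}/6$, with all other components zero. At each time $1\le t<\ell$ apply $p^t=q^t=1$, and set all other inputs to zero. At time $1\le t\le\ell$ we have $y^t=1+3^{t-\ell}/6\le\frac76$, and at time $\ell+1$ all the $y^i$ vanish. This initial state lies in $X_{\ell+1}\setminus X_\ell$. □

## 4 Affine Policies and Two-Mode Plans

In Proposition 1, an affine policy has more control authority at its first step than at later ones. We now turn this effect into a general construction.

Let $R_+,R_-\subset\mathbb R^k\times\mathbb R^k$ be polytopes containing the origin. A *plan* of length $T\ge0$ is a sequence of affine maps $v_t=v_t(\sigma_0,\dots,\sigma_{t-1})$, $0\le t\le T$, such that for all *modes* $\sigma_j\in\{+1,-1\}$,
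$$(v_t,v_{t+1})\in R_{\sigma_t}\quad(t<T),\qquad v_T=0.$$
Let $V_T$ be the set of initial values $v_0$ of such plans. Note that $0\in V_T$.

**Proposition 2 (Embedding).** *Let $R_\pm$ be rational, and let $H\subset\mathbb R^r\times\mathbb R^k$ be a rational polytope with the origin in its interior. Suppose that*
$$\mathbb B\times\{v'\}\subseteq H\quad\text{whenever }(v,v')\in R_+\cup R_-. \tag{2}$$
*Then one can compute a polytope $P$ and a rational problem with $n=k+r+2$, $m=k+1$, $A=0$, $K=0$ and $W=X_f=\mathbb B$, such that*
$$X_N=P\times\{s\mid (s,v)\in H\text{ for some }v\in V_{N-1}\}\qquad(N\ge1). \tag{3}$$
*For this problem, every $(x,u)\in\mathcal Z$ has all its successors in $X_1$, and $S_N=S_2$ for all $N\ge2$.*

*Proof.* Let the integer $\bar v$ bound the magnitudes of all coordinates in $R_\pm$ and of the $v$-coordinates in $H$. Write $R_\sigma=\{f_\sigma\le0\}$, where $f_\sigma$ is a maximum of finitely many rational affine functions. Scale $f_\sigma$ so that $f_\sigma\le1$ on $[-\bar v-1,\bar v+1]^{2k}$. Put
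$$P:=\{(d,e,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^k\mid |d|+|e|\le1,\ \|\xi\|_\infty\le\bar v+1\}.$$
The state is $x=(d,e,\xi,s)$, the input is $u=(v,b)\in\mathbb R^k\times\mathbb R$, and
$$x^+=(0,0,v,0)+w.$$
The set $\mathcal Z$ is defined by
$$(d,e,\xi)\in P,\qquad (s,v)\in H, \tag{4a}$$
$$|d|-1\le b\le1-|e|, \tag{4b}$$
$$f_\sigma(\xi,v)\le1-\sigma d+b\qquad(\sigma=\pm1). \tag{4c}$$

This is a polytope with the origin in its interior. The input $u=0$ satisfies (4) at each vertex of $\mathbb B$, by (2) with $v'=0$ and because $f_\sigma(0,0)\le0$. Hence Assumption 1 holds. Observe also that whenever (4a) holds, the choice $b=1-|e|$ satisfies (4b) and (4c), since the right side of (4c) is then at least $2-|d|-|e|\ge1$.

*Inclusion $\subseteq$ in (3).* Take an admissible affine policy, and restrict its components $v_t$ to the disturbances $w_j=\sigma_j\mathbf e_1$. The terminal constraint forces $v_{N-1}=0$.

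Fix $t\le N-2$ and $w_0,\dots,w_{t-1}$, and regard the input $b$ at time $t+1$ as a function of $w_t$. Since this function is affine, (4b) gives
$$b(\mathbf e_1)+b(-\mathbf e_1)=b(\mathbf e_2)+b(-\mathbf e_2)\le0,\qquad b(\pm\mathbf e_1)\ge0.$$
Therefore $b(\pm\mathbf e_1)=0$. At the state $x_{t+1}=(\sigma_t,0,v_t,0)$, constraint (4c) now gives $(v_t,v_{t+1})\in R_{\sigma_t}$. So $v_0\in V_{N-1}$, and (4a) at time zero completes the inclusion.

*Inclusion $\supseteq$ in (3).* Take $(d,e,\xi)\in P$ and a plan of length $N-1$ with $(s,v_0)\in H$. At time zero apply $(v_0,1-|e|)$. At time $t\ge1$ apply $(v_t,0)$, with each $\sigma_j$ replaced by the first component of $w_j$. This policy is affine and gives $x_N=w_{N-1}\in X_f$.

By convexity, it suffices to check (4) at time $t\ge1$ when the first components of $w_0,\dots,w_{t-2}$ are $\pm1$ and $w_{t-1}$ is a vertex of $\mathbb B$. Then $v_t$ is either a value of the plan or the average of two values, so (4a) follows from (2). Constraint (4b) is immediate. In (4c), either $d=\sigma$ and the plan gives $f_\sigma\le0$, or the right side is at least one.

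Finally, each successor of a pair in $\mathcal Z$ lies in $P\times\mathbb B$, which is contained in $X_1$ by (2) and (3). Hence $S_2$ is the whole projection of $\mathcal Z$, and no $S_N$ can be larger. □

*Remark 1.* The identity between the four values of $b$ is the familiar obstruction to affine recourse on a 1-norm ball (cf. [4]). Here it lets a time-invariant constraint distinguish the first step from all later ones.

## 5 A Polyhedral Relation that Enumerates a Chain

**Definition 1 (Computable chain).** A *computable chain* with integer bound $\rho$ is a sequence of rational polytopes in $\mathbb R^r$ with
$$2\mathbb B\subseteq C_0\subseteq C_1\subseteq\dots\subseteq\rho\mathbb B,$$
given by a program that lists the vertices of $C_i$ on input $i$.

The inclusion $2\mathbb B\subseteq C_0$ can be achieved by scaling whenever the origin is interior to $C_0$. We write vectors in $\mathbb R^{r}\times\mathbb R$ as $o=(o^s,o^\mu)$, and let $\hat C_i$ be the cone generated by $C_i\times\{1\}$.

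The next lemma provides a convex system whose outputs run through these cones. Its error bound is needed because $X_N$ involves all initial states, including those that encode no meaningful computation. Storing a tape in the digits of real numbers is classical [7, 15]. Monniaux [13] used a parabola to keep convex hulls from introducing false configurations.

**Lemma 1 (Enumeration).** *From a computable chain one can compute a rational polyhedral cone*
$$\mathcal K\subset\mathbb R^{r+10}\times\mathbb R^{r+1}\times\mathbb R^{r+10},$$
*a rational vector $y^\circ$, an integer $\Lambda\ge8$ and a computable sequence $1\le t_1<t_2<\cdots$ with the properties below. Here $\mu(y)$ is the first coordinate of $y$, and $\mu(y^\circ)=1$. A trajectory is an eventually zero sequence with $(y_t,o_t,y_{t+1})\in\mathcal K$ for all $t\ge0$. We put $\Gamma_{t_i}:=\hat C_i$, and $\Gamma_t:=\{0\}$ for all other $t$.*

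*(i) If $(y,o,y')\in\mathcal K$, then $\mu(y')\le\mu(y)$, $\|o^s\|\le\rho\,o^\mu$, and $\|y\|,\|o\|,\|y'\|\le\Lambda\mu(y)$.*

*(ii) For every trajectory, every $t$ and every $\alpha\in\mathbb R$,*
$$\operatorname{dist}(o_t,\Gamma_t)\le\Lambda^{t+1}\|y_0-\alpha y^\circ\|.$$

*(iii) For each $i\ge1$ and $s\in C_i$, there is a trajectory from $y^\circ$ with $o_{t_i}=(s,1)$, with $o_t=0$ for $t\ne t_i$, and with $y_t=0$ for $t>t_i$.*

*Proof.* **The machine.** We use a machine with control states $Q=\{1,\dots,|Q|\}$, alphabet $\Sigma=\{1,\dots,|\Sigma|\}$ and transition map $\delta:Q\times(\Sigma\cup\{0\})\to Q\times\Sigma$. A configuration $(q,\omega,\eta)$ consists of a control state, an unread word and a written word. Starting from $(1,\emptyset,\emptyset)$, the machine takes the steps
$$(q,a\omega,\eta)\mapsto(q',\omega,a'\eta)\quad\text{where }(q',a')=\delta(q,a),$$
$$(q,\emptyset,\eta)\mapsto(q',a'\eta,\emptyset)\quad\text{where }(q',a')=\delta(q,0).$$
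A step of the second kind is a *turn*. A *sweep* consists of the steps after one turn, up to and including the next. It is an *output sweep* if the turn preceding it was made from a state in a designated set $Q_{\rm out}$.

This is a one-tape Turing machine whose head runs from end to end, adding a cell at each turn. It simulates an arbitrary Turing machine in the usual way, by marking the simulated head position and executing one simulated step every few sweeps.

Give the tape an output track, which assigns to each letter $a$ a value $\nu(a)\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_{r+1}\}$. A *block* is a maximal run of letters with non-zero values. Program the machine so that the word read in its $i$th output sweep has exactly one block for each vertex $s$ of $C_i$. That block spells out a positive integer multiple of $(s,1)$ in unary, without cancelling letters. The block sums then generate $\hat C_i$.

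Let $(q_t,\omega_t,\eta_t)$ be the configuration at time $t$, and let $t_i$ be the time of the turn that ends the $i$th output sweep.

**The cone.** For a rational $\beta\in(0,\frac12]$ to be chosen, encode words by $z(\emptyset):=0$ and $z(a\omega):=a+\beta z(\omega)$. The point $\pi(\omega):=(z(\omega),z(\omega)^2)$ lies in $\Pi:=[0,2|\Sigma|]\times[0,4|\Sigma|^2]$. For $p\in\mathbb R^2$ define the affine functions
$$E_ap:=(a+\beta p_1,\ a^2+2a\beta p_1+\beta^2p_2),\qquad \psi_\omega(p):=p_2-2z(\omega)p_1+z(\omega)^2.$$
Direct substitution gives
$$E_a\pi(\omega)=\pi(a\omega),\qquad \psi_{a\omega}(E_ap)=\beta^2\psi_\omega(p),\qquad \psi_\emptyset(0)=0. \tag{5}$$

We use two kinds of vectors in $\mathbb R^{r+10}$, *running* and *erasing*:
$$[q,p,p']:=(1,0,q,q^2,p,p',0,0),\qquad \langle p,\zeta,h\rangle:=(1,1,0,0,p,0,\zeta,h).$$
Here $\zeta\in\mathbb R$ and $h\in\mathbb R^{r+1}$. Set $y^\circ:=[1,0,0]$.

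A *move* is a triple $(y,o,y')$ from the following table, where $p,p'\in\Pi$, $\zeta,\zeta'\in[0,1]$ and $\|h\|\le\rho+1$.

| Move | $y$ | $o$ | $y'$ | Condition |
|---|---|---|---|---|
| read | $[q,E_ap,p']$ | $0$ | $[q',p,E_{a'}p']$ | $(q',a')=\delta(q,a)$ |
| turn | $[q,0,p']$ | $0$ | $[q',E_{a'}p',0]$ | $(q',a')=\delta(q,0)$ |
| leave | $[q,0,p']$ | $0$ | $\langle E_{a'}p',\zeta',0\rangle$ | $(q',a')=\delta(q,0)$, $q\in Q_{\rm out}$ |
| erase | $\langle E_ap,\zeta,h\rangle$ | $0$ | $\langle p,\zeta',h+\zeta\nu(a)\rangle$ | $\zeta'=\zeta$ if $\nu(a)\ne0$ |
| end | $\langle0,\zeta,h\rangle$ | $h$ | $0$ | $\lVert h^s\rVert\le\rho h^\mu$ |

The *letter* of a read or erase move is $a\in\Sigma$, and the letter of any other move is $a=0$. Let $\mathcal K$ be the convex cone generated by the moves. Since the moves form finitely many rational polytopes, $\mathcal K$ is rational and polyhedral. Property (i) holds for all large $\Lambda$.

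**Proof of (iii).** Follow the vectors $[q_t,\pi(\omega_t),\pi(\eta_t)]$ until the turn preceding the $i$th output sweep. Then leave, erase the word, and end.

The weight $\zeta$ can be chosen afresh before each block. Write $s=\sum_l\lambda_ls_l$ as a convex combination of the vertices of $C_i$. For the block with sum $n_l(s_l,1)$, choose $\zeta=\lambda_l/n_l\in[0,1]$. Then $\|h\|\le\sum_l\lambda_l\|(s_l,1)\|\le\rho+1$ throughout, and the final output is $(s,1)$.

**Proof of (ii).** Let $a_t$ be the first letter of $\omega_t$, or $0$ if $\omega_t$ is empty. Put $\iota_t=0$ if step $t$ belongs to an output sweep, and $\iota_t=1$ otherwise. A move is *correct at time $t$* if its letter is $a_t$ and one of the following holds:

- it starts from a running vector with $q=q_t$;
- it starts from an erasing vector and $\iota_t=0$.

Define a linear functional $\Psi_t$ on $\mathbb R^{r+10}$ by
$$\Psi_t[q,p,p']=(q-q_t)^2+\psi_{\omega_t}(p)+\beta^{4(1+|\omega_t|)}\psi_{\eta_t}(p'),$$
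$$\Psi_t\langle p,\zeta,h\rangle=\iota_t+\psi_{\omega_t}(p),$$
where $|\omega|$ is the length of $\omega$. The coefficients of $\Psi_t$ are bounded uniformly in $t$ and $\beta$, and $\Psi_0(y^\circ)=0$.

Every correct move satisfies $\Psi_t(y)=\beta^2\Psi_{t+1}(y')$. Indeed, by (5), both sides equal

- $\beta^2\psi_{\omega_{t+1}}(p)+\beta^{4(1+|\omega_t|)}\psi_{\eta_t}(p')$ for a read move;
- $\beta^4\psi_{\eta_t}(p')$ for a turn or leave move;
- $\beta^2\psi_{\omega_{t+1}}(p)$ for an erase move;
- zero for an end move.

In the rest of this proof, the implied constants are computable and depend only on the machine and $\rho$. For any move with letter $a$, the value $\Psi_t(y)$ equals
$$(a-a_t)^2+(q-q_t)^2+O(\beta)\qquad\text{or}\qquad(a-a_t)^2+\iota_t+O(\beta),$$
according to the kind of $y$. Also $\Psi_{t+1}(y')=O(1)$. We can therefore fix $\beta$ so that every incorrect move satisfies
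$$\Psi_t(y)-\beta^2\Psi_{t+1}(y')\ge\tfrac12.$$

Given a trajectory, express each step as a non-negative combination of moves. Let $\epsilon_t$ be the total weight of the incorrect moves at time $t$. Multiplying by $\beta^{2t}$ and telescoping gives
$$\tfrac12\sum_t\beta^{2t}\epsilon_t\le\Psi_0(y_0)=O(\|y_0-\alpha y^\circ\|). \tag{6}$$

If $t$ is not one of the $t_i$, then all end moves are incorrect, and $\|o_t\|=O(\epsilon_t)$.

Suppose that $t=t_i$, and let $t'$ be the time of the preceding turn. For $t'<j\le t$, let $\tau_j$ be the sum of the values in the longest prefix of $\omega_j$ containing no letter of value zero. Then $\|\tau_j\|\le t$. Define the linear map $L_j(y):=h+\zeta\tau_j$, where $(\zeta,h)$ are the last coordinates of $y$. The table shows that correct moves satisfy
$$\begin{aligned}
L_{t'+1}(y')&\in\hat C_i&&\text{at time }t',\\
L_{j+1}(y')-L_j(y)&\in\hat C_i&&\text{at times }t'<j<t,\\
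o-L_t(y)&=0&&\text{at time }t.
\end{aligned}$$
Indeed, each of the first two expressions is either zero or $\zeta'$ times a complete block sum. For incorrect moves, all three expressions are $O(1+t)$. Along the trajectory they add up to $o_t$.

In both cases we obtain
$$\operatorname{dist}(o_t,\Gamma_t)=O\Big((1+t)\sum_{j\le t}\epsilon_j\Big).$$
By (6), this is $O((1+t)\beta^{-2t}\|y_0-\alpha y^\circ\|)$, which gives (ii) for large enough $\Lambda$. □

## 6 Realization of Arbitrary Chains

### 6.1 A Two-Mode System with Exact Release Times

Two obstacles remain. The error in Lemma 1(ii) grows with time. Moreover, each $C_i$ must become available all at once, with no effect at shorter horizons. We remove the first obstacle by starting the computation late, after the initial data have decayed. We remove the second by forcing its starting time to equal its duration.

Fix a computable chain and the objects of Lemma 1. Write vectors in $\mathbb R^{r+3}$ as $g=(g^s,g^\mu,g^1,g^2)$, and set
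$$Jo:=(o^s,o^\mu,o^\mu,o^\mu),\qquad D:=\operatorname{diag}(\tfrac14I_{r+1},\tfrac12,\tfrac18),\qquad \chi(g):=g^1+g^2-2g^\mu.$$
Let $\theta,\kappa\in(0,1)$ be rational parameters, and put $\gamma:=\theta/(2\Lambda)$.

The plan variable is $v=(y,a,c,g)$, where $y\in\mathbb R^{r+10}$ and $a,c,g\in\mathbb R^{r+3}$. Thus $k=4r+19$. Declare $(v,v')\in R_\sigma$ if $\|v\|\le\rho+3$, $\|v'\|\le\kappa$, and there exist $(y,o,y'')\in\mathcal K$ and $\alpha\ge0$ such that
$$y'=\gamma y''+\tfrac{1+\sigma}2\,\alpha y^\circ,\qquad a'=\gamma D^{-1}(a-Jo)+\tfrac{1+\sigma}2\,c,\qquad g'=\theta D(g-c). \tag{7}$$
The sets $R_\pm$ are rational polytopes containing the origin.

One may think of $g$ as an obligation, a part $c$ of which is presented before the mode is known. In mode $-1$ this part is waived. In mode $+1$ it is added to a debt $a$, which must be paid from the outputs of the machine.

Let $i(T)$ be the largest $i\ge1$ with $2t_i+2\le T$, and let $i(T)=0$ if there is none.

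**Lemma 2 (No early release).** *There is a computable positive integer $M$, independent of $\theta$, $\kappa$ and $T$, such that every $(y,a,c,g)\in V_T$ satisfies*
$$\operatorname{dist}\big((g^s,g^\mu),\hat C_{i(T)}\big)\le M\big(\|y\|+|\chi(g)|\big).$$

*Proof.* Take a plan starting at $(y,a,c,g)$ and put $\Delta:=\|y\|$. The implied constants below are computable and depend only on $\Lambda$ and $\rho$.

Bars denote values along the sequence in which all modes are $-1$. By Lemma 1(i), $\mu(\bar y_j)\le\gamma^j\Delta$ and $\|\bar o_j\|\le\Lambda\gamma^j\Delta$. Solving (7) backwards from $v_T=0$ gives
$$\bar a_j=\sum_{0\le l<T-j}\gamma^{-l}D^lJ\bar o_{j+l}=O(\gamma^j\Delta),\qquad g=\sum_{j<T}(\theta D)^{-j}\bar c_j. \tag{8}$$

Now fix $j<T$, and consider the sequence whose only mode $+1$ occurs at time $j$. By causality, $v_j=\bar v_j$. Lemma 1(i), (7) and (8) then give, for some $\alpha\ge0$,
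$$y_{j+1}=\alpha y^\circ+O(\gamma^j\Delta),\qquad a_{j+1}=\bar c_j+O(\gamma^j\Delta).$$
The states $\gamma^{-t}y_{j+1+t}$ and outputs $o_{j,t}:=\gamma^{-t}o_{j+1+t}$, extended by zeros, form a trajectory. Hence Lemma 1(ii) yields
$$\operatorname{dist}(o_{j,j},\Gamma_j)=O(\Lambda^j\gamma^j\Delta),\qquad\text{and}\qquad o_{j,j}=0\ \text{ if }2j+2>T. \tag{9}$$
Since the debt also ends at zero, $a_{j+1}=\sum_tD^tJo_{j,t}$. Therefore
$$\bar c_j=\sum_tD^tJo_{j,t}+O(\gamma^j\Delta).$$

Substitute this into (8), and put $\phi_{j,t}:=\theta^{-j}4^{j-t}o_{j,t}$. The errors are summable because $\|(\theta D)^{-j}\|\gamma^j\le2^{-j}$. We obtain
$$g=\sum_{j,t}\big(\phi_{j,t}^s,\ \phi_{j,t}^\mu,\ 2^{t-j}\phi_{j,t}^\mu,\ 2^{j-t}\phi_{j,t}^\mu\big)+O(\Delta). \tag{10}$$

Apply $\chi$ to (10). The coefficient of $\phi^\mu_{j,t}\ge0$ is $2^{t-j}+2^{j-t}-2$, which vanishes for $t=j$ and is at least $\frac12$ otherwise. Since $\|\phi_{j,t}\|\le(\rho+1)\phi_{j,t}^\mu$, it follows that
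$$\sum_{t\ne j}\|\phi_{j,t}\|=O(\Delta+|\chi(g)|).$$

By (9), each remaining term $\phi_{j,j}$ is within $O(2^{-j}\Delta)$ of $\Gamma_j$, and it vanishes unless $2j+2\le T$. For such $j$ we have $\Gamma_j\subseteq\hat C_{i(T)}$. As $\hat C_{i(T)}$ is a convex cone, the first $r+1$ coordinates of (10) give the claim. □

### 6.2 The Main Result

**Theorem 2 (Realization).** *From any computable chain $(C_i)$ in $\mathbb R^r$ and its bound $\rho$, one can compute a polytope $P$ and a rational problem satisfying Assumption 1 with*
$$n=5r+21,\qquad m=4r+20,\qquad A=0,\qquad K=0,\qquad W=X_f=\mathbb B,$$
*and with the following property. For a computable sequence $1=N_0<N_1<N_2<\cdots$,*
$$X_N=P\times C_i\qquad\text{whenever }N_i\le N<N_{i+1}.$$
*For the same problem, $S_N=S_2$ for all $N\ge2$.*

*Proof.* With $M$ from Lemma 2, choose
$$\kappa:=\frac1{4M+3},\qquad \theta:=\frac{\kappa}{\Lambda+2\rho+6}.$$
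Let $|\cdot|_i$ be the gauge of $C_i$, so that $|s|_i\le|s|_0\le\frac12\|s\|$. Define
$$H:=\Big\{(s,v)\ \Big|\ \|v\|\le\rho+3,\quad |s-g^s|_0+g^\mu+M\big(\|y\|+|\chi(g)|\big)\le1\Big\}.$$
This is a rational polytope with the origin in its interior. If $\|s\|\le1$ and $\|v\|\le\kappa$, the left side of its second inequality is at most $\frac12+(\frac32+2M)\kappa=1$. Thus (2) holds, and Proposition 2 applies.

Put $N_i:=2t_i+3$ for $i\ge1$. By (3), it remains to prove that
$$\{s\mid(s,v)\in H\text{ for some }v\in V_T\}=C_i,\qquad\text{where }i=i(T).$$

*Inclusion $\subseteq$.* The function $o\mapsto|o^s|_i-o^\mu$ is 1-Lipschitz and non-positive on $\hat C_i$. For $v\in V_T$, Lemma 2 therefore gives
$$|g^s|_i\le g^\mu+M(\|y\|+|\chi(g)|).$$
If also $(s,v)\in H$, then $|s|_i\le|s-g^s|_0+|g^s|_i\le1$.

*Inclusion $\supseteq$.* For $i=0$, use the zero plan. Otherwise let $s\in C_i$ and $j:=t_i$, and let $(\hat y_t)$ be the trajectory of Lemma 1(iii). For $0\le t\le j$, take
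$$y_t=0,\qquad a_t=0,\qquad g_t=(\theta D)^tJ(s,1),$$
with $c_j=g_j$ and $c_t=0$ for $t<j$. Continue with
$$v_{j+1+t}=\tfrac{1+\sigma_j}2\,\theta^j\gamma^t\big(\hat y_t,\ D^{j-t}J(s,1),\ 0,\ 0\big)\qquad(0\le t\le j),$$
and put $v_t=0$ for $2j+2\le t\le T$.

These maps are affine in the modes. They satisfy (7), with $\alpha=\theta^j$ at time $j$ and $\alpha=0$ otherwise. In particular, the output at time $2j+1$ is $\frac{1+\sigma_j}2\theta^j\gamma^j(s,1)$, which cancels the debt.

Since $j\ge1$, we have $\|v_t\|\le\theta(\Lambda+2\rho+6)=\kappa$ for all $t\ge1$. Finally, $v_0=(0,0,0,J(s,1))$ has norm at most $\rho+3$. Hence $v_0\in V_T$, and $(s,v_0)\in H$. □

*Remark 2.* Conversely, the sets $X_N$ of any rational problem form a computable chain after scaling. Theorem 2 therefore characterizes the sequences (1) for rational data, up to scaling, a fixed factor and repetitions. Repeating terms of the given chain makes the plateaus at least as long as any prescribed computable sequence of lengths.

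*Remark 3.* The terminal set in Theorem 2 is $F_\infty$ itself, a natural target in robust time-optimal control [12]. By Proposition 2, the minimum-time law of [6, Sect. 6.4] reaches it in at most two steps from every state at which that law is defined. The long horizon is needed only for the first optimization problem to be feasible.

### 6.3 Consequences for the Choice of Horizon

**Corollary 1 (No general stopping rule).** *Consider rational problems satisfying Assumption 1 with $n=26$, $m=24$, $A=0$, $K=0$ and $W=X_f=\mathbb B$.*

*(i) There is no computable function $L$ of the data such that $X_1=X_{1+L}$ always implies $X_1=X_\infty$.*

*(ii) For any fixed $c\ge1$, no algorithm always returns a rational polytope $Y$ with $Y\subseteq X_\infty\subseteq cY$.*

*(iii) Deciding whether $X_N=X_\infty$ for some $N$ is $\Sigma^0_2$-complete. In particular, neither this property nor its negation is semi-decidable.*

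*Proof.* Take $r=1$ and an integer $\rho>2c$, with $c=1$ for part (i). Given a program, let $C_0=[-2,2]$. For $i\ge1$, let $C_i=[-\rho,\rho]$ if the program halts within $i$ steps, and $C_i=C_0$ otherwise. Apply Theorem 2.

The program halts if and only if $X_1\ne X_\infty$. Since $X_1$ and $X_{1+L}$ can be computed and compared, a function as in (i) would decide halting. Likewise, for $Y$ as in (ii), the program halts if and only if the last coordinate exceeds $2$ somewhere on $Y$.

The property in (iii) reads $\exists N\ \forall N'\ge N:\ X_{N'}=X_N$, so it belongs to $\Sigma^0_2$. Deciding whether a program enumerates a finite set is $\Sigma^0_2$-complete [16, Ch. IV]. Given such a program, let $n_i$ be the number of distinct elements enumerated within $i$ steps. Apply Theorem 2 to $C_i=[-2,3-2^{-n_i}]$. The sequence $(X_N)$ is eventually constant exactly when the enumerated set is finite. □

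By contrast, eventual constancy is semi-decidable for the sets $S_N$, since one can search for a repetition. Theorem 1 gives the same conclusion for the sets $X_N$ when the terminal set has a margin. In that case it also allows $X_\infty$ to be approximated to any accuracy.

## 7 Conclusions

The feasible sets of affine feedback policies can stall and then grow again. If the minimal robust positively invariant set lies in the interior of the terminal set, the settling index gives a sharp stopping rule. Under the standard invariance assumption alone, the sets can reproduce any computable chain, up to a fixed factor and repetitions, even when unrestricted feedback needs only two steps.

Several questions remain. Our constructions use mixed state and input constraints, and input matrices without full column rank. We have not determined whether Theorem 2 survives if these features are excluded. No attempt was made to minimize the dimensions. Finally, Theorem 2 prescribes the sets exactly, but allows only lower bounds on the plateau lengths to be prescribed. It would be interesting to characterize the possible sequences of lengths themselves.

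## References

[1] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99:351–376, 2004.

[2] D.P. Bertsekas and I.B. Rhodes. On the minimax reachability of target sets and target tubes. *Automatica*, 7(2):233–247, 1971.

[3] D. Bertsimas, D.A. Iancu, and P.A. Parrilo. Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research*, 35(2):363–394, 2010.

[4] X. Chen and Y. Zhang. Uncertain linear programs: Extended affinely adjustable robust counterparts. *Operations Research*, 57(6):1469–1482, 2009.

[5] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell. On the decidability of reachability in linear time-invariant systems. In *Proc. Hybrid Systems: Computation and Control*, 2019. arXiv:1802.06575.

[6] P.J. Goulart, E.C. Kerrigan, and J.M. Maciejowski. Optimization over state feedback policies for robust control with constraints. Technical Report CUED/F-INFENG/TR.494, University of Cambridge, revised August 2005. Journal version in *Automatica*, 42(4):523–533, 2006. Statement numbers refer to the report.

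[7] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132:113–128, 1994.

[8] I. Kolmanovsky and E.G. Gilbert. Theory and computation of disturbance invariant sets for discrete-time linear systems. *Mathematical Problems in Engineering*, 4, 1998.

[9] Z. Liu and N. Ozay. On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems. arXiv:2207.04726, 2022.

[10] J. Löfberg. *Minimax Approaches to Robust Model Predictive Control*. PhD thesis, Linköping University, 2003.

[11] J. Löfberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930, 2026.

[12] D.Q. Mayne and W.R. Schroeder. Robust time-optimal control of constrained linear systems. *Automatica*, 33:2103–2118, 1997.

[13] D. Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. *Acta Informatica*, 56(4):385–389, 2019.

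[14] D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

[15] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64:2354–2357, 1990.

[16] R.I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
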